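\documentclass[a4paper]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\mes}{mes}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Remainder for reachable sets of oscillators]
{The remainder in the asymptotics of reachable sets\\ of a system of linear oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A system of $N\ge2$ linear oscillators with a common bounded control is studied.
For nonresonant frequencies, its reachable set at time $T$ is known to lie within distance $o(T)$ of a multiple $T\Omega$ of a fixed convex body.
We prove that this distance is at least $cT^{2/3-2/(N-1)}$ for all frequencies and all $T\ge1$.
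For almost all frequencies, the distance is bounded if and only if $N\le3$, and the exponent is sharp for $4\le N\le7$; in the mean square over phases it is sharp for every $N\ge4$.
For $N\ge8$ and any nonresonant frequencies, there are states with arbitrarily large minimum damping time $T$ at which the generalized dry friction loses time at least $cT^{1/3-2/(N-1)}/\log T$.
\end{abstract}

\maketitle

\section*{Introduction}

Ovseevich and Fedorov \cite{OF,FO} design a feedback for damping $N$ oscillators by replacing the reachable set $\mathcal D(T)$ with a multiple $T\Omega$ of a fixed convex body.
In the absence of resonances, two facts justify this.
The distance between the two sets is $o(T)$ \cite[Theorem 1]{OF}, and the resulting feedback, based on the generalized dry friction, spends time $T+o(T)$ where the optimal control spends $T$ \cite{FO}.
Here we ask how small these two remainders can be.

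For one oscillator the distance is bounded, by periodicity.
One might expect the same whenever the frequencies are far from resonance.
We show that for $N\ge5$ no choice of frequencies achieves this, since the distance is always at least $cT^{2/3-2/(N-1)}$.
For almost all frequencies and $N\le7$ we find its true order:
\[
\begin{array}{c|c|c|c|c}
N=2,3&N=4&N=5&N=6&N=7\\ \hline
\rule{0pt}{2.6ex}O(1)&\mbox{unbounded, }T^{o(1)}&T^{1/6+o(1)}&T^{4/15+o(1)}&T^{1/3+o(1)}
\end{array}
\]
For $N\ge8$ our upper bound matches the lower one only after averaging over phases.
In that range we also prove that, for all nonresonant frequencies, the dry friction loses a power of $T$ at suitable states.

The exponent has a geometric source.
The switching hypersurface $\sum z_j\cos\varphi_j=0$ in the torus is flat to second order at the points $\varphi_j=\pm\pi/2$.
Its normal there is $(\pm z_j)$, so a choice of the amplitudes $z_j$ aims a flat point at any given near-resonance.

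\section{Problem statement and background}

Let $N\ge2$ and $\omega_1,\dots,\omega_N>0$.
In the coordinates $w_j=\dot x_j+i\omega_jx_j$, the oscillators $\ddot x_j+\omega_j^2x_j=u$ obey
\begin{equation}\label{sys}
\dot w_j=i\omega_jw_j+u,\qquad |u|\le1,\qquad j=1,\dots,N.
\end{equation}
We give $\mathbb C^N$ the real scalar product $\langle p,w\rangle=\re\sum\bar p_jw_j$, and the torus $\mathcal T=(\mathbb R/2\pi\mathbb Z)^N$ the Haar measure of mass one.
Put $e(\varphi)=(e^{i\varphi_j})_j$.
A momentum $p=(z_je^{i\alpha_j})_j$ has amplitudes $z_j\ge0$ and phases $\alpha\in\mathcal T$, and it defines the function
\[
h_p(\varphi)=\langle p,e(\varphi)\rangle=\sum_jz_j\cos(\varphi_j-\alpha_j).
\]
The set $\mathcal D(T)$ of states reachable from zero in time $T$ consists of the integrals $\int_0^Tu(t)e(\omega t)\,dt$ with $|u|\le1$.
The support functions of $\mathcal D(T)$ and of the limit body $\Omega$ are
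\[
H_T(p)=\int_0^T|h_p(\omega t)|\,dt,\qquad H(p)=\int_{\mathcal T}|h_p(\varphi)|\,d\varphi .
\]

\begin{definition}
The remainder is $R_T(z,\alpha)=H_T(p)-TH(p)$. We measure it by
\[
\Delta(T)=\max_{|z|=1}\max_\alpha|R_T(z,\alpha)|,\qquad
\Delta_2(T)=\max_{|z|=1}\Big(\int_{\mathcal T}R_T(z,\alpha)^2d\alpha\Big)^{1/2}.
\]
\end{definition}

Thus $\Delta(T)$ is the Hausdorff distance between $\mathcal D(T)$ and $T\Omega$, and $\Delta_2\le\Delta$.

The same quantity governs the minimum damping time $\tau(w)$.
Let $\rho$ be the norm with unit ball $\Omega$.
It is invariant under conjugation and under rotations of the coordinates.
The substitution $v_j=e^{i\omega_jt}\bar w_j$ therefore preserves $\rho$, and it turns \eqref{sys} into
\begin{equation}\label{rot}
\dot v=u\,e(\omega t).
\end{equation}
If the frequencies are distinct, $H_T(p)$ is strictly increasing in $T$ for $p\neq0$, so $\tau(w)=T$ exactly when $\bar w\in\partial\mathcal D(T)$.
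The extreme values of $\rho$ on $\partial\mathcal D(T)$ are those of $H_T/H$. Hence
\begin{equation}\label{mintime}
\max_{\tau(w)=T}|\tau(w)-\rho(w)|\asymp\Delta(T).
\end{equation}

The frequencies are \emph{nonresonant} if $m\cdot\omega\ne0$ for all $m\in\mathbb Z^N\setminus0$.
The relation $\Delta(T)=o(T)$, valid in this case, belongs to the theory of limit shapes of reachable sets \cite{GO}.
A rate of convergence is known for the closed string, where periodicity is available \cite{LO}.
We know of no earlier rate for nonresonant oscillators.

The remainder is the deviation of an ergodic integral of a linear flow.
The closest work on such deviations is that of Dolgopyat and Fayad \cite{DF}.
For the indicator of a strictly convex analytic body in a torus of dimension $N\ge4$, they obtain a limit law at the scale $T^{(N-3)/(2N-2)}$ when the frequencies, the initial point and the size of the body are random.
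For bounded deviations in the case of polytopes, see \cite{Bo}.
Harmonic analysis gives lower bounds for the approximation of zonoids in \cite{BLM}, and the effect of flat points is familiar from lattice point problems \cite{Ra,CV}.
Our problem requires estimates that are uniform over a family of hypersurfaces with flat and singular points.

Throughout,
\[
d=N-1,\quad \kappa=\frac23-\frac2d,\quad [x]=\max(1,|x|),\quad \|m\|=\max_j|m_j|,\quad \Pi(m)=\frac{\prod_j[m_j]}{\|m\|}.
\]
We also put $E_T(m)=\int_0^Te^{it\,m\cdot\omega}dt$, so that $|E_T(m)|\le\min(T,2/|m\cdot\omega|)$.
Constants may depend on $N$, $\omega$, and a parameter $\varepsilon$ where one is present.
They never depend on $T$ or on the unit momentum $p$.

\section{Reachable sets of a system of oscillators}

\subsection{Oscillatory integrals}

We need two estimates of a standard kind.
For a function $\chi$ on the circle with $\|\chi\|_\infty+\|\chi'\|_1\lesssim1$, put
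\[
J_k^\chi(x)=\frac1{2\pi}\int_0^{2\pi}\chi(\varphi)e^{i(x\cos\varphi-k\varphi)}d\varphi,\qquad k\in\mathbb Z,\ x\ge0.
\]
For $\chi=1$ this is $i^{|k|}J_{|k|}(x)$, where $J_k$ is the Bessel function.

\begin{lemma}\label{osc}
We have $|J_k^\chi(x)|\lesssim[x]^{-1/4}\big(|x-|k||+[x]^{1/3}\big)^{-1/4}$.
If $|\cos\varphi|\ge\theta$ on the support of $\chi$, then also $|J_k^\chi(x)|\lesssim(x\theta)^{-1/2}$.
\end{lemma}

\begin{proof}
We use van der Corput's derivative tests \cite[Ch.~VIII, \S1]{St}.
The last claim is the second derivative test.
For $x\le1$, integration by parts gives the bound $1/[k]$, which suffices.
For $x\ge1$, the second and third derivative tests give $x^{-1/3}$, so we may assume $D=|x-|k||\ge x^{1/3}$.
Where $\cos^2\varphi\le D/(2x)$, we have $|x\sin\varphi+k|\ge D-x\cos^2\varphi\ge D/2$.
This part of the circle contributes $O(1/D)$, and $1/D\le(xD)^{-1/4}$.
The rest contributes $O((xD)^{-1/4})$ by the second derivative test.
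\end{proof}

\begin{lemma}\label{ball}
If $|p|=1$ and $0<\delta\le1/2$, then $\mes\{\varphi:|h_p(\varphi)|\le\delta\}\lesssim\delta\log(1/\delta)$.
\end{lemma}

\begin{proof}
We may assume $\alpha=0$, $z_1\ge z_2\ge\cdots$, and $\delta\le z_1/4$.
If $z_2\le z_1/(2N)$, then $|\cos\varphi_1|\le3/4$ on the set in question, and integration in $\varphi_1$ gives $O(\delta)$.
Otherwise $z_1,z_2\gtrsim1$.
Majorizing the indicator of $[-\delta,\delta]$ by a Fej\'er kernel bounds the measure by
$C\delta\int_0^{1/\delta}|J_0(sz_1)J_0(sz_2)|\,ds$, and $|J_0(x)|\lesssim[x]^{-1/2}$.
\end{proof}

\subsection{Lower bound}

Consider the Fourier coefficients
\[
c_m(z)=\int_{\mathcal T}\Big|\sum_jz_j\cos\varphi_j\Big|e^{-im\cdot\varphi}d\varphi .
\]
For $m\in2\mathbb Z^N\setminus0$, the identity $|x|=\frac2\pi\int_0^\infty(1-\cos sx)s^{-2}ds$ gives
\begin{equation}\label{cm}
c_m(z)=\pm\frac2\pi\int_0^\infty\prod_jJ_{|m_j|}(sz_j)\frac{ds}{s^2},
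\end{equation}
with a sign depending only on $m$.
A Bessel representation of $c_0=H$ appears in \cite[Appendix III]{FO}.
The integrand in \eqref{cm} changes sign.
We make it positive by averaging in $z$ against a signed measure of bounded total variation.

\begin{lemma}\label{airy}
For every $m\in2\mathbb Z^N\setminus0$ there is a unit vector $z$ of amplitudes with
\[
|c_m(z)|\gtrsim\|m\|^{-2}\Pi(m)^{-1/3}\ge\|m\|^{-2-d/3}.
\]
\end{lemma}

\begin{proof}
For an integer $k\ge1$ put $a=k^{-4/3}$, and define on $[0,\infty)$
\[
d\nu_k(x)=k^{-1}e^{-a(x^2-k^2)}J_k(x)\,x\,dx,\qquad G_k(s)=\int J_k(sx)\,d\nu_k(x).
\]
We claim that
\begin{gather}
\int(1+x/k)\,d|\nu_k|(x)\lesssim1,\label{mass}\\
G_k(s)>0\ \mbox{ for }s>0,\qquad G_k(s)\gtrsim k^{-1/3}\ \mbox{ for }1\le s\le1+k^{-2/3}.\label{pos}
\end{gather}

Put $r=|x-k|k^{-1/3}$.
For $x\ge k$ we have $|J_k(x)|\lesssim k^{-1/3}$, and the exponential factor in $\nu_k$ is at most $e^{-2r}$.
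For $x\le k$ that factor is at most $e^{2r}$.
In this range, shift the contour in $2\pi J_k(x)=\int_0^{2\pi} e^{i(x\sin\varphi-k\varphi)}d\varphi$ by $-i\sigma$, where $\sigma=4k^{-1/3}$.
With $I_k$ denoting the modified Bessel function, this gives
\[
|J_k(x)|\le e^{-k\sigma}I_0(x\sinh\sigma)\lesssim e^{-4r}(1+xk^{-1/3})^{-1/2}\le k^{-1/3}e^{-3r}.
\]
Here we used $I_0(y)\lesssim e^y(1+y)^{-1/2}$, $x\sinh\sigma=x\sigma+O(1)$, and $r+xk^{-1/3}=k^{2/3}$.
In both ranges $d|\nu_k|\lesssim(x/k)k^{-1/3}e^{-r}dx$, which proves \eqref{mass}.

Weber's integral \cite[\S13.31]{Wa} states that
\[
\int_0^\infty e^{-ax^2}J_k(x)J_k(sx)\,x\,dx=\frac1{2a}\,e^{-(s-1)^2/(4a)}\,e^{-y}I_k(y),\qquad y=\frac s{2a}.
\]
So $G_k>0$.
By Poisson's formula for $I_k$, the function $\sqrt y\,e^{-y}I_k(y)$ is a positive multiple of
$\int_0^{2y}e^{-t}\big(t(2-t/y)\big)^{k-1/2}dt$, and hence increases with $y$.
Consequently
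\[
G_k(s)\ge s^{-1/2}e^{-(s-1)^2/(4a)}G_k(1)\gtrsim G_k(1),\qquad 1\le s\le1+k^{-2/3}.
\]
The integrand defining $G_k(1)$ is nonnegative, so
\[
G_k(1)\ge e^{-3}k^{-1/3}\int_0^1\big(k^{1/3}J_k(k+rk^{1/3})\big)^2dr.
\]
The last integral is positive for each $k$.
As $k\to\infty$, the function under the square tends to $2^{1/3}\mathrm{Ai}(-2^{1/3}r)$ \cite[10.19.8]{DLMF}.
Fatou's lemma now gives \eqref{pos}.

Let $\nu_0$ be the unit mass at zero, so that $G_0=1$, and let $\nu=\bigotimes_j\nu_{|m_j|}$.
The absolute value of the integrand in \eqref{cm} has integral $O(|z|)$, and $\int|z|\,d|\nu|\lesssim\|m\|$ by \eqref{mass}.
Fubini's theorem and \eqref{pos} yield
\[
\Big|\int c_m\,d\nu\Big|=\frac2\pi\int_0^\infty\prod_jG_{|m_j|}(s)\frac{ds}{s^2}\gtrsim\|m\|^{-2/3}\prod_j[m_j]^{-1/3}.
\]
Since $c_m$ is homogeneous of degree one, the left side is $\lesssim\|m\|\max_{|z|=1}|c_m(z)|$.
\end{proof}

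\begin{theorem}\label{lower}
For all positive frequencies and all $T\ge1$,
\[
\Delta(T)\ge\Delta_2(T)\gtrsim T^{2/3-2/(N-1)}.
\]
Both $\max R_T$ and $-\min R_T$, taken over unit momenta, satisfy the same lower bound.
If $N=4$, then $\Delta_2$ is unbounded for almost every $\omega$.
\end{theorem}

\begin{proof}
The numbers $m\cdot\omega$ with $m\in\{0,2,\dots,2K\}^N$ lie in an interval of length $O(K)$, so two of them differ by $O(K^{-d})$.
Hence there is a vector $m$ with
\begin{equation}\label{dir}
m\in2\mathbb Z^N\setminus0,\qquad\|m\|\lesssim T^{1/d},\qquad|m\cdot\omega|\le1/T.
\end{equation}
Take $z$ from Lemma \ref{airy}. Since $|E_T(m)|\ge T/2$,
\begin{equation}\label{L1}
\int_{\mathcal T}|R_T(z,\alpha)|\,d\alpha\ge\Big|\int_{\mathcal T}R_T\,e^{im\cdot\alpha}d\alpha\Big|=|c_m(z)E_T(m)|\gtrsim T\|m\|^{-2-d/3}.
\end{equation}
The right side is $\gtrsim T^\kappa$.
The function $R_T(z,\cdot)$ has mean zero, so its positive and negative parts have equal integrals.
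This proves the first two assertions.

Let $N=4$.
By the Khintchine--Groshev theorem \cite{Sp}, almost every $\omega$ is nonresonant and has $\inf_{m\ne0}\|m\|^3|m\cdot\omega|=0$.
Doubling $m$, we may restrict the infimum to $2\mathbb Z^4$.
Now apply \eqref{L1} with $T=1/|m\cdot\omega|$.
\end{proof}

\subsection{Sharpness of the exponent}

\begin{definition}
The vector $\omega$ is \emph{strongly nonresonant} if for every $\varepsilon>0$
\begin{equation}\label{dio}
|m\cdot\omega|\gtrsim\|m\|^{-\varepsilon}\,\Pi(m)^{-1},\qquad m\in\mathbb Z^N\setminus0.
\end{equation}
\end{definition}

Almost every $\omega$ is strongly nonresonant by the Borel--Cantelli lemma, because $\sum_{m\ne0}\|m\|^{-\varepsilon}\prod_j[m_j]^{-1}<\infty$.
By Schmidt's theorem \cite{Sc}, so is every nonresonant vector with algebraic entries.

\begin{theorem}\label{upper}
Let $\omega$ be strongly nonresonant, $\varepsilon>0$, and $T\ge1$.
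\begin{itemize}
\item[(a)] If $N\le3$, then $\Delta(T)\lesssim1$.
\item[(b)] If $N\ge4$, then $\Delta_2(T)\lesssim T^{2/3-2/(N-1)+\varepsilon}$.
\item[(c)] If $4\le N\le7$, then $\Delta(T)\lesssim T^{2/3-2/(N-1)+\varepsilon}$. If $N\ge8$, then $\Delta(T)\lesssim T^{1-4/(N-1)+\varepsilon}$.
\end{itemize}
\end{theorem}

\begin{proof}
We may assume that $T$ is large and $\varepsilon$ is small.
Fix a unit vector $z$, numbered so that $z_1$ is its largest entry, and put $h(\varphi)=\sum z_j\cos\varphi_j$.
For a function $g$ on the line write
\[
\mathcal R[g](\alpha)=\int_0^Tg(h(\omega t-\alpha))\,dt-T\int_{\mathcal T}g(h(\varphi))\,d\varphi .
\]

\emph{Step 1. Smoothing.}
As in the classical treatment of lattice points \cite{Hl}, we first squeeze $|x|$ between smooth functions.
Take even functions $\eta,\eta_1\in C_c^\infty(-\frac12,\frac12)$, where $\eta=1$ near zero and $\eta_1\not\equiv0$ has nonnegative Fourier transform. Put
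\[
g(x)=\frac2\pi\int_0^\infty\frac{1-\eta(s)\cos sx}{s^2}\,ds,\qquad \tilde g(x)=\int_0^\infty e^{-s}\eta_1(s)\cos sx\,ds.
\]
Two integrations by parts give $g(x)-|x|=O((1+x^2)^{-1})$.
The function $\tilde g$ is the convolution of $(1+x^2)^{-1}$ with a nonzero nonnegative Schwartz function, so $\tilde g\asymp(1+x^2)^{-1}$.
For a large constant $C$ and any $K\ge2$, the functions $g^\pm(x)=K^{-1}(g\pm C\tilde g)(Kx)$ therefore satisfy $g^-\le|x|\le g^+$.
By Lemma \ref{ball}, the mean of $(g^+-g^-)(h)$ over $\mathcal T$ is $O(K^{-2}\log K)$. Hence
\begin{equation}\label{smooth}
|R_T|\le|\mathcal R[g^+]|+|\mathcal R[g^-]|+O(TK^{-2}\log K).
\end{equation}
We take $K=T$ for (a) and (b), and $K=T^{2/d}$ for (c).

Up to additive constants, $g^\pm(x)=\int_0^\infty f^\pm(s)(\cos sx-1)\,ds$.
Here $f^\pm$ vanishes for $s\ge K/2$, and its $r$th derivative is $O_r(s^{-2-r})$.
A smooth dyadic partition of unity in $s$ splits $g^\pm$ into a constant, a part with $s\le1$, and the real parts of functions
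\[
g_M(x)=M^{-2}\int\psi_M(s/M)e^{isx}ds,\qquad M=1,2,4,\dots,\quad M\le K.
\]
The $\psi_M$ are supported in $[\frac12,2]$, and each of their derivatives is bounded uniformly.
The part with $s\le1$ has uniformly bounded derivatives of each order on the range of $h$, so it contributes $O(1)$ to $\mathcal R$ by \eqref{dio}.
The Fourier coefficients of $g_M(h)$ are
\begin{equation}\label{am}
a_m=M^{-2}\int\psi_M(s/M)\prod_ji^{|m_j|}J_{|m_j|}(sz_j)\,ds,
\end{equation}
and $\mathcal R[g_M]=\sum_{m\ne0}a_mE_T(m)e^{-im\cdot\alpha}$.
Let $\Sigma_1$ and $\Sigma_2$ be the $\ell^1$ and $\ell^2$ norms of the sequence $(a_mE_T(m))_{m\ne0}$.

Put $X=M^\varepsilon$ if $N\le3$, and $X=T^\varepsilon$ if $N\ge4$.
The sign $\lessapprox$ denotes inequality up to a factor $O(X^C)$, with $C$ depending only on $N$; it absorbs powers of $\log2M$.
Quantities that are $O_A(X^{-A})$ for every $A$ are called negligible and are dropped.
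It suffices to prove
\begin{align}
\Sigma_1&\lessapprox M^{-1/2}&&(N\le3),\label{ga}\\
\Sigma_2&\lessapprox T^\kappa&&(N\ge4,\ M\le T),\label{gb}\\
\Sigma_1&\lessapprox T^\kappa+T^{1-4/d}&&(N\ge4,\ M\le T^{2/d}).\label{gc}
\end{align}
Indeed, we then sum over $M$, use \eqref{smooth}, and note that $1-4/d\le\kappa$ exactly when $N\le7$.

\emph{Step 2. Proof of \eqref{ga}.}
Put $Z_1=M$ and $Z_j=[Mz_j]$ for $j\ge2$, so that $[sz_j]\asymp Z_j$ in \eqref{am}.
Let $P=Z_2\cdots Z_N$.
The bound $|J_k(x)|\le(x/2)^k/k!$ gives $|J_k(sz_j)|\le2^{-k}$ for $k\ge6Z_j$.
Together with \eqref{dio}, this makes the total contribution of the $m$ outside the box
\[
\mathcal B=\{m\in\mathbb Z^N:|m_j|\le6XZ_j\mbox{ for all }j\}
\]
negligible. From now on $m\in\mathcal B$.
Since $\Pi(m)\le\prod_{j\ge2}[m_j]$, condition \eqref{dio} shows that the numbers $m\cdot\omega$, $m\in\mathcal B$, are $\gtrapprox1/P$ apart.
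One of them is zero, and therefore
\begin{equation}\label{divB}
\sum_{m\in\mathcal B\setminus0}|E_T(m)|\lessapprox P.
\end{equation}
Integration of the first bound of Lemma \ref{osc} gives, for fixed $q\ge4$ and uniformly in $k$,
\begin{equation}\label{Lq}
\Big(\int_{M/2}^{2M}|J^\chi_k(sz_j)|^qds\Big)^{1/q}\lessapprox M^{1/q}Z_j^{-(q+2)/(3q)}.
\end{equation}
All this holds for every $N$.
If $N\le3$, H\"older's inequality and \eqref{Lq} with $q=4$ give $|a_m|\lessapprox M^{-3/2}P^{-1/2}$.
Thus $\Sigma_1\lessapprox M^{-3/2}P^{1/2}\le M^{-1/2}$.

\emph{Step 3. Choice of a scale.}
Now let $N\ge4$, and put $\beta=(N+2)/(3N)\le1/2$.
For $L\in[1,M]$ define
\[
L_j=\min(L,Z_j),\qquad U=L_2\cdots L_N,\qquad n=M/L.
\]
Fix the largest $L$ for which $U\le T$.
Then $L_1=L$, $U\le L^d$, and either $L=M$ or $U=T$.
For every box $Q\subset\mathcal B$ with sides $O(XL_j)$,
\begin{equation}\label{divQ}
\sum_{m\in Q\setminus0}|E_T(m)|\lessapprox U.
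\end{equation}
If $L=M$, this follows from \eqref{divB}.
If $U=T$, the numbers $m\cdot\omega$, $m\in Q$, are $\gtrapprox1/T$ apart.
We use $|E_T|\le T$ for the one nearest to zero on each side, and $|E_T|\le2/|m\cdot\omega|$ for the others.
We also record that $L\ge U^{1/d}$ implies
\begin{equation}\label{main}
M^{-2}\,nU\cdot M(LU)^{-\beta}=U^{1-\beta}L^{-1-\beta}\le U^\kappa\le T^\kappa.
\end{equation}

Cut $[M/2,2M]$ into $O(n)$ intervals $S$ of length at most $L$.
On each of them, $sz_j$ varies by at most $L_j$.

\emph{Step 4. Proof of \eqref{gb}.}
Fix $S$. By H\"older's inequality, its contribution to $a_m$ is
\[
O\Big(M^{-2}\prod_jb_j(m_j)\Big),\qquad b_j(k)=\|J_{|k|}(z_j\,\cdot)\|_{L^N(S)}.
\]
Cut the range of $m_j$ into intervals $I$ of length $L_j$.
On the $O(1)$ intervals within distance $L_j$ of $\pm z_jS$, estimate \eqref{Lq} gives $b_j\lessapprox M^{1/N}L_j^{-\beta}$.
On an interval at distance between $rL_j$ and $(r+1)L_j$, where $1\le r\lessapprox Z_j/L_j$, Lemma \ref{osc} gives $b_j\lesssim L^{1/N}(Z_jrL_j)^{-1/4}$.
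Hence
\[
\sum_I\max_Ib_j^2\lessapprox M^{2/N}L_j^{-2\beta}+L^{2/N}L_j^{-1}\lesssim M^{2/N}L_j^{-2\beta}.
\]
Apply \eqref{divQ} to each product of such intervals.
The contribution of $S$ to $\Sigma_2$ is then $\lessapprox M^{-2}U\cdot M(LU)^{-\beta}$.
Summation over $S$ and \eqref{main} prove \eqref{gb}.

\emph{Step 5. Localization in the torus.}
Assume $M\le T^{2/d}$. Then $L\ge\min(M,T^{1/d})\ge M^{1/2}$, and so
\[
n_j:=8\lceil Z_j/L_j\rceil\lesssim\min(L_j,n).
\]
On the $j$th circle take the nodes $\varphi_{j,k}=2\pi k/n_j$ and a partition of unity $\chi_{j,k}$ by translates of one rescaled smooth bump, with $\chi_{j,k}$ supported within $2\pi/n_j$ of $\varphi_{j,k}$.
The products of these functions cut $\mathcal T$ into cells indexed by $l=(l_1,\dots,l_N)$.
Define points of the plane by
\[
Y_{j,k}=\frac{Mz_j}L\,(\cos\varphi_{j,k},\ \omega_j\sin\varphi_{j,k}),\qquad Y_l=(Y_l',Y_l'')=\sum_jY_{j,l_j}.
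\]
On the cell $l$ we have $Mh=LY_l'+O(L)$.
Since $g_M(x)$ decays faster than any power of $M|x|$, cells with $|Y_l'|>CX$ are negligible.

The contribution to $a_m$ of a remaining cell and an interval $S$ is
\begin{equation}\label{piece}
M^{-2}\int_S\psi_M(s/M)\prod_jJ^{\chi_{j,l_j}}_{m_j}(sz_j)\,ds.
\end{equation}
Fix $s_0\in S$. We claim that \eqref{piece} is negligible unless $m$ belongs to
\[
Q=\{m\in\mathcal B:\ |m_j+s_0z_j\sin\varphi_{j,l_j}|\le CXL_j\mbox{ for all }j\}.
\]
Suppose the $j$th inequality fails, and use $n_j\varphi_j$ as the variable of integration in the $j$th factor.
The first derivative of the phase has modulus $\gtrsim XL_j/n_j\gtrsim X$, while the higher derivatives are $O(Z_j/n_j^2)=O(L_j/n_j)$.
Repeated integration by parts proves the claim.

On $Q$ we have $m\cdot\omega=-(s_0/M)LY_l''+O(XL)$, and $Q$ has $\lessapprox LU$ points.
Use these two facts when $|Y_l''|$ exceeds a large multiple of $X$, and \eqref{divQ} otherwise. This gives
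\begin{equation}\label{divl}
\sum_{m\in Q\setminus0}|E_T(m)|\lessapprox\frac U{1+|Y_l''|}.
\end{equation}

Let $r$ be the number of steps from $\varphi_{j,k}$ to the nearer of the nodes $\pm\pi/2$.
If $r\ge2$, then $|\cos\varphi|\gtrsim r/n_j$ on the support of $\chi_{j,k}$.
By H\"older's inequality, \eqref{Lq}, and the second bound of Lemma \ref{osc}, the modulus of \eqref{piece} is $\lessapprox M^{-2}\prod_jb_{j,l_j}$, where
\[
b_{j,k}=\begin{cases}
M^{1/N}L_j^{-\beta},&\mbox{if }r\le1\mbox{ or }Z_j\le L,\\
L^{1/N}(Lr)^{-1/2},&\mbox{otherwise}.
\end{cases}
\]
For each $j$ the first case concerns at most eight nodes.
Cover the rectangle $|Y'|\le CX$, $|Y''|\le Cn$ by unit discs, apply \eqref{divl}, and sum over $S$. We obtain
\begin{equation}\label{SW}
\Sigma_1\lessapprox M^{-2}\,nU\,W,\qquad W=\sup_{y\in\mathbb R^2}\ \sum_{l:\,|Y_l-y|\le1}\ \prod_jb_{j,l_j}.
\end{equation}

\emph{Step 6. Proof of \eqref{gc}.}
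We estimate $W$ by the $L^4$ argument of planar restriction theory \cite{Fe}.
Let $\mu$ be the standard Gaussian measure on $\mathbb R^2$, and put $F_j(\xi)=\sum_kb_{j,k}e^{i\xi\cdot Y_{j,k}}$.
Since $\int e^{i\xi\cdot y}d\mu(\xi)=e^{-|y|^2/2}$,
\[
W\lesssim\int\prod_j|F_j|\,d\mu\le\prod_j\|F_j\|_{L^N(\mu)}.
\]
The nodes of the first case contribute $O(M^{1/N}L_j^{-\beta})$ to the $j$th norm.
Other nodes exist only if $Z_j>L$, and then $L_j=L$.
Split them into $O(\log2n)$ blocks, each lying in one quadrant and having $V\le r<2V$ for some $V$ with $1\le V\lesssim n$.
Let $F$ be the sum over one block. Its coefficients are at most $b=L^{1/N}(LV)^{-1/2}$.

After division of the second coordinate by $\omega_j$, the points $Y_{j,k}$ of the block lie on a quarter of a circle of radius $\asymp n_j$, with angular step $2\pi/n_j$.
In particular, $|Y_{j,k}-Y_{j,k'}|\asymp|k-k'|$.
Suppose this chord is within distance one of a given vector $y$, so that $|y|\lesssim n_j$.
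Its length leaves $O(1)$ choices for $k-k'$, and its direction leaves $O(n_j/(1+|y|))$ choices for $k+k'$.
Expanding $|F|^4$ and summing the Gaussian over unit discs, we find
\[
\int|F|^4d\mu\lesssim b^4\sum_{k,k'}\frac{n_j}{1+|k-k'|}\lessapprox b^4Vn.
\]
Since $|F|\lesssim bV$, it follows that
\[
\int|F|^Nd\mu\lessapprox L^{1-N/2}V^{N/2-3}n\lesssim L^{1-N/2}n^\gamma,\qquad\gamma=\max(1,N/2-2).
\]
So for every $j$,
\[
\|F_j\|_{L^N(\mu)}\lessapprox L_j^{-\beta}\big(M+L^{N\beta+1-N/2}n^\gamma\big)^{1/N}.
\]
Insert the product of these bounds into \eqref{SW} and use \eqref{main}:
\[
\Sigma_1\lessapprox T^\kappa+M^{\gamma-1}U^{1-\beta}L^{d\beta-N/2-\gamma}\le T^\kappa+M^{\gamma-1}U^{1-(N/2+\gamma)/d}.
\]
The second inequality holds because the exponent of $L$ is negative and $L\ge U^{1/d}$.
For $4\le N\le6$ the last term equals $U^{(d-3)/(2d)}\le T^\kappa$.
For $N\ge7$ it equals $M^{(d-5)/2}U^{1/d}\le T^{1-4/d}$.
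This proves \eqref{gc} and the theorem.
\end{proof}

\section{Time lost under the control}

In this section the frequencies are nonresonant, with no further arithmetic condition.

\subsection{Separation of switching functions}

Distinct momenta prescribe opposite controls on a definite part of any sufficiently long time interval.

\begin{lemma}\label{obs}
There are $T_0,c>0$ with the following property.
For all unit vectors $p\ne q$ and all $\varphi\in\mathcal T$, there is an interval of length $c|p-q|$ in $[0,T_0]$ on which $h_p(\varphi+\omega t)$ and $h_q(\varphi+\omega t)$ have opposite signs and moduli at least $c|p-q|$.
Moreover, the outer unit normal to $\partial\Omega$ is unique at each point and is a Lipschitz function of the point.
\end{lemma}

\begin{proof}
Rotating the coordinates of $p$ and $q$, we reduce to $\varphi=0$.
Let $a,b$ be an orthonormal pair. In suitably shifted angles $\theta_j$,
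\[
h_a=\sum|a_j|\cos\theta_j,\qquad h_b=\sum(b_j'\cos\theta_j+b_j''\sin\theta_j).
\]
Let $\Gamma$ be the smooth hypersurface where $h_a=0$ and all $\sin\theta_j\ne0$.
Suppose that $h_b$ vanishes on $\Gamma$.
The reflections $\theta_j\mapsto-\theta_j$ show that $b''=0$.
The vectors $(\cos\theta_j)$ fill a neighborhood of zero in the hyperplane orthogonal to $(|a_j|)$, so $b$ is a multiple of $a$, a contradiction.

Thus $h_b\ne0$ on a nonempty open part of $\Gamma$.
The vector $\omega$ is not tangent to this part everywhere.
Otherwise $h_a$ would vanish on an arc of a trajectory, contrary to the linear independence of the functions $e^{\pm i\omega_jt}$.
The half-trajectory $\{\omega t:t>0\}$ is dense, so it crosses this part transversally.
Hence $h_a(\omega t)$ has a simple positive zero at which $h_b(\omega t)\ne0$.
Such a zero persists under small changes of $(a,b)$.
By compactness there is $T_0$ such that every orthonormal pair has a time $t_1\in[0,T_0-1]$ with $h_a(\omega t_1)=0$ and $|h_b(\omega t_1)|\gtrsim1$.

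Choose $b$ along $p-q$ and $a$ along $p+q$; if $p+q=0$, take any unit $a\perp b$.
At the time $t_1$ we have $h_p=-h_q$ and $|h_p|\gtrsim|p-q|$.
Both functions have bounded derivatives, which gives the interval.

If $q$ is an outer unit normal at $v\in\partial\Omega$, then $v=\nabla H(q)=\int_{\mathcal T}\sign(h_q)\,e\,d\varphi$.
For two such pairs,
\[
\langle q-q',v-v'\rangle=\int_{\mathcal T}(h_q-h_{q'})(\sign h_q-\sign h_{q'})\,d\varphi\gtrsim|q-q'|^2.
\]
To obtain the inequality, average the nonnegative integrand along the flow over $[0,T_0]$ and use the first assertion.
Hence $|q-q'|\lesssim|v-v'|$.
\end{proof}

\subsection{Delay of the generalized dry friction}

For $v\ne0$, let $q(v)$ be the outer unit normal to $\Omega$ at $v/\rho(v)$.
In the coordinates \eqref{rot}, the generalized dry friction of \cite{OF} is
\begin{equation}\label{fric}
u(t)\in-\sign h_{q(v(t))}(\omega t),\qquad\sign0=[-1,1].
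\end{equation}
The next theorem applies to every solution of this inclusion, so uniqueness of the motion plays no role.
It also allows any control in the later stages of the motion, and hence covers the combined feedback of \cite{FO}.

\begin{theorem}\label{delay}
Let $N\ge8$ and let $\omega$ be nonresonant.
There is $c>0$ such that, for every sufficiently large $T$, some state $w$ with $\tau(w)=T$ has the following property.
Every admissible control that brings $w$ to zero, and obeys \eqref{fric} until $\rho$ has dropped to $\rho(w)/2$, takes time at least
\[
T+c\,\frac{T^{1/3-2/(N-1)}}{\log T}.
\]
\end{theorem}

\begin{proof}
Take $m$ from \eqref{dir}, $z$ from Lemma \ref{airy}, and an index $j$ with $|m_j|=\|m\|$.
For $\alpha\in\mathcal T$, let $p$ have amplitudes $z$ and phases $\alpha$, and put
\[
u^*(t)=-\sign h_p(\omega t),\qquad v^*(t)=-\int_t^Tu^*(s)e(\omega s)\,ds.
\]
Since $\langle p,v^*(0)\rangle=H_T(p)$, the state $w_\alpha=\overline{v^*(0)}$ has $\tau(w_\alpha)=T$, and $v^*$ is its optimal trajectory.
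Observe that
\[
\Lambda(t,\alpha):=\im\big(\bar p_jv_j^*(t)\big)=\frac\partial{\partial\alpha_j}\int_t^T|h_p(\omega s)|\,ds.
\]
Taking a Fourier coefficient as in \eqref{L1}, we get for $0\le t\le T/2$
\begin{equation}\label{ang}
\int_{\mathcal T}|\Lambda(t,\alpha)|\,d\alpha\ge\|m\|\,|c_m(z)E_{T-t}(m)|\gtrsim T^{2/3-1/d}.
\end{equation}
So the optimal momentum is out of phase with the state.
The momentum of the dry friction is always in phase with it, since the rotation invariance of $\Omega$ gives
\begin{equation}\label{phase}
\im\big(\overline{q_j(v)}\,v_j\big)=0.
\end{equation}

Let $1\le\ell\le T$.
Suppose that for every $\alpha$ some control $u$ of the stated kind stops $w_\alpha$ by the time $T+\ell$.
Fix $\alpha$, and let $v(t)$ be the corresponding trajectory.
Then $|v(T)|\lesssim\ell$.
Since $(u-u^*)h_p\ge0$,
\begin{equation}\label{loss}
\int_0^T|u-u^*|\,|h_p(\omega t)|\,dt=\langle p,v(T)\rangle\lesssim\ell.
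\end{equation}
It follows that for all $t\le T$ and $\delta>0$
\begin{equation}\label{close}
|v(t)-v^*(t)|\lesssim\ell/\delta+\sigma_\delta(\alpha),\qquad\sigma_\delta(\alpha)=\mes\{s\in[0,T]:|h_p(\omega s)|\le\delta\}.
\end{equation}

By compactness, the integral of $|h_p(\omega t)|$ over any unit time interval is $\gtrsim1$.
Hence $|v(0)|\ge H_T(p)\gtrsim T$.
The velocity $\dot v$ is bounded, so there is a constant $c_0\in(0,1/2)$ such that, for large $T$, the law \eqref{fric} is in force and $|v|\asymp T$ on $[0,c_0T+T_0]$.
By Lemma \ref{obs}, the function $q(t)=q(v(t))$ has Lipschitz constant $O(1/T)$ there.

Let $t\le c_0T$, and suppose that $|p-q(t)|\ge C/T$ with $C$ large.
Apply Lemma \ref{obs} to $p$ and $q(t)$ on $[t,t+T_0]$.
On the resulting interval, $h_{q(s)}(\omega s)$ has the sign of $h_{q(t)}(\omega s)$, so $|u-u^*|=2$.
Thus for every $t\le c_0T$
\[
|p-q(t)|^2\lesssim T^{-2}+\int_t^{t+T_0}|u-u^*|\,|h_p(\omega s)|\,ds.
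\]
Integrating in $t$ and using \eqref{loss}, we find $\int_0^{c_0T}|p-q(t)|^2dt\lesssim\ell$.

By \eqref{phase}, $|\Lambda|\le|v^*-v|+|p-q|\,|v|$.
Estimate \eqref{close} and the Cauchy--Schwarz inequality therefore give
\[
\frac1T\int_0^{c_0T}|\Lambda(t,\alpha)|\,dt\lesssim\ell/\delta+\sigma_\delta(\alpha)+\sqrt{T\ell}.
\]
The chosen control no longer appears, so we may integrate over $\alpha$.
By Lemma \ref{ball}, the mean of $\sigma_\delta$ is $O(T\delta\log(1/\delta))$.
With $\delta=(\ell/(T\log T))^{1/2}$, comparison with \eqref{ang} yields
\[
T^{2/3-1/d}\lesssim(T\ell\log T)^{1/2}.
\]
This fails for $\ell=cT^{1/3-2/d}/\log T$ if $c$ is small.
Since $d\ge7$, this $\ell$ lies in $[1,T]$ for large $T$.
Hence one of the states $w_\alpha$ has the required property.
\end{proof}

\section*{Conclusion}

For almost all frequencies, the term $o(T)$ in the asymptotics of the reachable set can be replaced by $O(1)$ exactly when there are at most three oscillators.
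From five oscillators on, it grows at least as a fixed power of $T$ for every choice of frequencies.
By \eqref{mintime}, for distinct frequencies the same statements hold for the error of the approximation $\tau\approx\rho$ to the minimum time.

Two questions remain open.
For $N\ge8$ we have determined the typical growth exponent of $\Delta_2$, whereas for $\Delta$ we have only placed it between $2/3-2/(N-1)$ and $1-4/(N-1)$.
We also do not know whether the exponent in Theorem \ref{delay} is sharp.

\end{document}
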